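# Noise-Induced Drift, Quasi-Consensus, and Pinning Control in Continuous-Time Weighted-Median Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time weighted-median model, cohesive sets sustain disagreement and protect a group from manipulation. We ask whether they still do when every opinion receives independent Brownian noise of intensity σ. The answer depends on the pivotal graph, which equals the model's decisive graph when the weights have no ties. If this graph has a globally reachable node, any given disagreement shrinks to order σ within time O(1/σ). Otherwise disagreement diverges in probability. In the first case, the stationary disagreement has a sub-Gaussian tail if the whole group is the only maximal cohesive set, and an exponential tail if not. On every network, as σ → 0, the opinions at time s/σ converge to a deterministic polygonal path of equilibria that stops in finite time. Finally, a constant input holds the group within order σ of its value if and only if every individual has a pivotal path to a pinned one. On large dense directed random networks, one pinned individual suffices with high probability, whereas nearly half are needed without noise. The constants depend on the network, and the drift can be exponentially slow in the group size.

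*Key words:* Social Networks; Opinion Dynamics; Weighted Median; Noise; Pinning Control.

## 1 Introduction

### 1.1 Background and Motivations

Han, Hendrickx, Chen and Mei [1] introduced the continuous-time weighted-median (CTWM) dynamics. They proved that all trajectories converge and that all equilibria are Lyapunov stable. They also showed that a manipulator must pin a member of every cohesive set in order to control the group. The update rule that they fit to experimental data leaves a residual error, so it is natural to ask: *does a cohesive set keep its opinion when its members make small, unbiased, persistent errors?*

Consider a faction that holds the highest opinion. Its members see all outsiders below them, so their weighted medians are lower quantiles of the faction's own opinions. This has no effect while the faction is unanimous. Noise of intensity σ separates the quantiles by order σ, and the faction may then follow its own lower members downward. This paper determines exactly when that happens and where it leads.

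### 1.2 Literature Review

The weighted-median mechanism was proposed in [2]. Its asynchronous version was analyzed in [3] through cohesive sets and decisive links, and deciding almost-sure disagreement was shown there to be NP-hard. Later work treats prejudice [4], network approximations [5], higher-order interactions [6], and mixtures of median and averaging individuals [7]. We know of no analysis of the CTWM model under persistent noise.

Noise is known to produce quasi-consensus, and to permit control, in the Hegselmann–Krause model on a bounded interval [8,9]. There, distant clusters do not interact and meet by random wandering. In smooth systems, noise induces a drift of order σ² along a manifold of equilibria [10]. The drift found here has order σ, because the median is not differentiable at unanimity.

The closest small-noise theory is that of Jourdain and Reygner [11] for diffusions whose drift is a prescribed function of the ranking. Our limit is also driven by the ranking, but its velocities are created by the noise.

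We use subadditivity for random monotone systems as in [12]. For i.i.d. max-plus linear systems, the existence of coordinatewise growth rates is treated in [13]. Obtaining a strict inequality between growth rates from a repeatable local gain is in the spirit of [14]. Treating randomness as a control input is a device also used in [3].

### 1.3 Contribution

All results concern a finite network, real-valued opinions, and independent Brownian noise of equal intensity on every individual.

Firstly, we give a necessary and sufficient condition for disagreement to remain of order σ, and we classify its stationary tail. For weights without ties, the consensus condition and the disagreement condition of [1] are exactly the boundaries between three regimes.

Secondly, we prove that on the time scale 1/σ the system has a deterministic, piecewise linear limit. Its velocities are explicit for factions that share one median function.

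Thirdly, we give a necessary and sufficient condition for pinning control under noise. It is a reachability condition, as for averaging dynamics. Cohesion can delay manipulation, but does not by itself prevent it.

### 1.4 Organization

Section 2 sets up the model and Section 3 analyzes it. Section 4 treats explicit speeds and pinning control. Section 5 concludes. The remaining proofs are in the appendices.

## 2 Basic Definitions and Model Setup

Let $V=\{1,\dots,n\}$ with $n\ge2$, let $W$ be row-stochastic, and write $w_i(U)=\sum_{j\in U}w_{ij}$. Inequalities between vectors are entrywise.

| Notation | Meaning |
|---|---|
| $\lVert x\rVert$, $x^+$ | maximum norm, positive part |
| $R(x)$ | the disagreement $\max x-\min x$ |
| $x_U$, $\mathbf 1_U$, $e_j$ | restriction to $U$, indicator of $U$, $j$-th unit vector |
| cluster of $x$ | a maximal set of indices with equal entries |

An entry of $x$ is a *weighted median* for $i$ if the entries strictly below it, and those strictly above it, each have $w_i$-weight at most $1/2$. Let $F_i(x)=\mathrm{Med}_i(x;W)$ be the weighted median nearest to $x_i$.

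**Definition 1 (Noisy CTWM dynamics).** For $\sigma>0$ and a standard Brownian motion $B$ in $\mathbb R^n$,
$$dX(t)=\big(F(X(t))-X(t)\big)\,dt+\sigma\,dB(t),\qquad X(0)=x_0.\tag{1}$$

The model of [1] is the case $\sigma=0$. We denote its solution by $\phi(t,x_0)$ and its set of equilibria by $X_{\rm eq}$.

A nonempty set $C$ is *cohesive* if $w_i(C)\ge1/2$ for all $i\in C$. It is *maximal cohesive* if also $w_i(C)\le1/2$ for all $i\notin C$. We use two results of [1]: every trajectory $\phi(t,x_0)$ converges to a point of $X_{\rm eq}$, and all these limits are consensus states if and only if $V$ is the only maximal cohesive set.

Say that $U$ *wins at* $i$ if $w_i(U)>1/2$, or if $w_i(U)=1/2$ and $i\in U$. The smallest weighted median exceeds $c$ exactly when $w_i(\{j:x_j>c\})>1/2$. The largest does so exactly when this weight is at least $1/2$. Since $F_i(x)$ is the projection of $x_i$ onto the interval between them,
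$$F_i(x)=\max_{U\text{ wins at }i}\ \min_{j\in U}x_j.\tag{2}$$
Thus $F$ is positively homogeneous and *topical*: it preserves order and commutes with adding constants. It is also odd. If $C$ is cohesive, then $\min x_C\le F_i(x)\le\max x_C$ for $i\in C$.

**Definition 2 (Pivotal graph and closed set).** A link $(i,j)$ is *pivotal* if there is a set $U$ that does not win at $i$ while $U\cup\{j\}$ does. These links form the *pivotal graph*. A nonempty set is *closed* if no pivotal link leaves it.

If $S$ is closed, then $F_S(x)$ depends only on $x_S$. The pivotal graph has a globally reachable node exactly when no two closed sets are disjoint.

**Remark 1.** If the weights have *no ties*, meaning that no $w_i(U)$ equals $1/2$, the pivotal links are the decisive links of [1,3]. With ties the distinction matters. In the triangle with off-diagonal weights $1/2$, no link is decisive, yet each $F_i$ is the median of all three opinions.

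## 3 Dynamical Behavior of the Noisy Weighted-Median Opinion Dynamics

### 3.1 Lemmas on Comparison and Drift

For $C\subseteq V$, call $H:\mathbb R^C\to\mathbb R^C$ *admissible* if it is order-preserving and non-expanding. Topical maps are admissible. For a continuous path $b$ with $b(0)=0$, let $\Phi^H_t(y,b)$ be the solution of
$$y(t)=y+\int_0^t\big(H(y(s))-y(s)\big)ds+b(t).\tag{3}$$
We abbreviate $\Phi_t^H(y,B_C)$ to $\Phi^H_t(y)$. For integers $k\ge0$ put $\omega_k(b)=\max_{0\le s\le1}\|b(k+s)-b(k)\|$, and set
$$N_t=e^2\sum_{0\le k<t}\omega_k(B),\qquad \nu=\mathbb EN_1 .$$
The summands are i.i.d. and sub-Gaussian.

**Lemma 1 (Comparison and concentration).** Let $H$ be admissible.

1. Suppose $y(t)=y(0)+\int_0^t(g-y)\,ds+b(t)$ and $z(t)=z(0)+\int_0^t(h-z)\,ds+b(t)$, where $g,h$ are continuous and $g-h\le\|(y-z)^+\|\mathbf 1$ on $[0,T]$. Then $\|(y-z)^+\|$ is non-increasing on $[0,T]$. In particular, $\Phi^H_t(\cdot,b)$ is order-preserving and non-expanding, and it increases with $H$.
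2. $\|\Phi^H_t(y,b)-\Phi^H_t(y,b')\|\le e^2\sum_{0\le k<t}\omega_k(b-b')$.
3. For a constant $\kappa$ depending only on $n$,
$$\mathbb E\big\|\Phi^H_t(y,\sigma B_C)-\mathbb E\Phi^H_t(y,\sigma B_C)\big\|\le\kappa\sigma\sqrt{\lceil t\rceil}.$$

The proof is in Appendix A.

We next describe a set $C$ that sees all other individuals below it. To cover pinning at the same time, fix $\gamma\in[0,1]^n$ and call $i$ *pinned* if $\gamma_i>0$. For system (1), take $\gamma=0$.

For $y\in\mathbb R^C$, let $y^\downarrow$ and $y^\uparrow$ be its extensions to $V$ by the values $\min y-1$ and $\max y+1$, respectively. Define
$$H^C(y)=F_C(y^\downarrow)-\gamma_C,\qquad a_C(t)=\mathbb E\max\Phi_t^{H^C}(0).$$
The map $H^C$ is topical. Hence $a_C$ is subadditive, and $\lambda_C=\lim_{t\to\infty}a_C(t)/t$ exists.

**Lemma 2 (Removing a distant individual).** If $|C|\ge2$, $j\in C$ and $T>0$, then
$$\lim_{K\to\infty}\mathbb E\max\Phi^{H^C}_T(-Ke_j)\le a_{C\setminus\{j\}}(T).$$

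The proof is in Appendix B.

Call a nonempty set $C$ *exposed* if every closed subset of $C$ contains a pinned individual. Equivalently, each member of $C$ has a pivotal path, possibly of length zero, to a pinned individual or to $V\setminus C$. Nonempty subsets of exposed sets are exposed. The following proposition is the main step of the paper.

**Proposition 3 (Exposed sets drift).** If $C$ is exposed, then $\lambda_C<0$.

*Proof:* We use induction on $|C|$. Write $H=H^C$, and introduce the mirror map
$$\tilde H(y)=-H(-y)=F_C(y^\uparrow)+\gamma_C\ \ge H(y).$$
The idea is that a dispersed set loses height by the induction hypothesis, while a concentrated set falls behind its mirror image.

*Step 1: dispersed states.* There are an integer $T\ge1$ and $K>0$ such that
$$\mathbb E\max\Phi^H_T(y)\le\max y-1\qquad\text{whenever }R(y)\ge K.\tag{4}$$
For $|C|=1$ this is vacuous. Otherwise, choose $T$ with $a_{C\setminus\{j\}}(T)\le-2$ for all $j\in C$. By Lemma 2, choose $K$ with $\mathbb E\max\Phi_T^H(-Ke_j)\le-1$ for all $j\in C$. If $R(y)\ge K$, then $y\le(\max y)\mathbf 1-Ke_j$ for some $j$, and (4) follows.

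*Step 2: concentrated states.* We claim that, for some $\eta>0$,
$$q(y):=\mathbb E\min\big(\Phi_T^{\tilde H}(y)-\Phi_T^H(y)\big)\ge\eta\qquad\text{whenever }R(y)\le K.\tag{5}$$
The function $q$ is continuous and invariant under adding constants, so by compactness it suffices to prove $q(y)>0$ for each $y$. The minimum in (5) is nonnegative and continuous in the noise path, and Wiener measure has full support. It therefore suffices to find one path $b$ that makes this minimum positive.

Since $C$ is exposed, we can list it as $i_1,\dots,i_m$ so that each $i_k$ is pinned or has a pivotal link to some $j_k\in(V\setminus C)\cup\{i_1,\dots,i_{k-1}\}$. For unpinned $i_k$, choose $U_k$ that does not win at $i_k$ while $U_k\cup\{j_k\}$ does.

Fix $0<t_1<\dots<t_m<T$. Take a continuous path $Y$ with $Y(0)=y$ and $Y(t_k)=\mathbf 1_{U_k\cap C}$ for each unpinned $i_k$. Equation (3) determines a path $b$ with $Y(t)=\Phi^H_t(y,b)$. Let $\tilde Y(t)=\Phi^{\tilde H}_t(y,b)$ and $\delta=\tilde Y-Y\ge0$. Then
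$$\dot\delta+\delta=\tilde H(\tilde Y)-H(Y)\ge0 .$$
The right side is continuous. If its $i_k$-th entry is positive at $t_k$, then $\delta_{i_k}>0$ on $[t_k,T]$.

We verify this positivity by induction on $k$. For pinned $i_k$, the entry is at least $2\gamma_{i_k}$. For unpinned $i_k$, we have $Y(t_k)^\downarrow\le\mathbf 1_{U_k}$, so $F_{i_k}(Y(t_k)^\downarrow)\le0$ by (2). On the other hand, $\tilde Y(t_k)^\uparrow$ is at least $1$ on $U_k$ and outside $C$. If $j_k\in C$, it is positive at $j_k$ because $\delta_{j_k}(t_k)>0$. It is thus positive on the winning set $U_k\cup\{j_k\}$, so $F_{i_k}(\tilde Y(t_k)^\uparrow)>0$. Hence $\min\delta(T)>0$, which proves (5).

*Step 3: combining the estimates.* Now let $Y(t)=\Phi_t^H(0)$ and $\tilde Y(t)=\Phi_t^{\tilde H}(0)$. For an integer $\ell\ge1$, put
$$\Sigma=\sum_{0\le k<\ell}\mathbb P\big(R(Y(kT))<K\big),\qquad \alpha=1+|a_C(T)|.$$
We always have $\mathbb E\max\Phi^H_T(y)\le\max y+a_C(T)$. With (4) and the Markov property, this gives
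$$a_C(\ell T)\le-\ell+\alpha\Sigma.\tag{6}$$

Let $d_k=\min(\tilde Y(kT)-Y(kT))$. Since $\tilde Y(kT)\ge Y(kT)+d_k\mathbf 1$, comparison gives $\mathbb Ed_{k+1}\ge\mathbb Ed_k+\mathbb Eq(Y(kT))$. Therefore $\mathbb Ed_\ell\ge\eta\Sigma$.

Replacing $B$ by $-B$ shows that $\tilde Y$ has the law of $-Y$. Thus $\mathbb EY_i(\ell T)\le-\eta\Sigma/2$ for every $i\in C$, and Lemma 1(3) yields
$$a_C(\ell T)\le-\eta\Sigma/2+\kappa\sqrt{\ell T}.\tag{7}$$
Adding $\eta$ times (6) to $2\alpha$ times (7) eliminates $\Sigma$. Letting $\ell\to\infty$ gives $\lambda_C\le-\eta/((2\alpha+\eta)T)<0$. ∎

The last lemma is a standard drift argument; see [15].

**Lemma 4.** Let $H$ be admissible and let $L\ge0$ be continuous, with $L(\Phi^H_t(x))\le L(x)+2N_t$ for all $x,t$. Suppose that, for some $T,K>0$ and all $x$ with $L(x)\ge K$, the increment $L(\Phi_T^H(x))-L(x)$ is stochastically dominated by a fixed variable $\Delta\le2N_T$ with $\mathbb E\Delta<0$. Then there are $c,\theta,A>0$ such that
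$$\mathbb P\big(L(\Phi_t^H(x))\ge(L(x)-ct)^++r\big)\le Ae^{-\theta r}\qquad\text{for all }x\text{ and }t,r\ge0.$$

*Proof:* Choose $\theta>0$ with $\rho=\mathbb Ee^{\theta\Delta}<1$. For all $x$,
$$\mathbb Ee^{\theta L(\Phi_T^H(x))}\le\rho e^{\theta L(x)}+e^{\theta K}\mathbb Ee^{2\theta N_T}.$$
Iterating, and using the first hypothesis on the last incomplete interval, gives $\mathbb Ee^{\theta L(\Phi_t^H(x))}\le A'(1+\rho^{t/T}e^{\theta L(x)})$. Take $c=-\ln\rho/(\theta T)$ and apply Markov's inequality. ∎

### 3.2 Main Results

By homogeneity, $X/\sigma$ solves (1) with unit noise and initial state $x_0/\sigma$. We may therefore take $\sigma=1$ in the next two proofs.

**Theorem 5 (Quasi-consensus and disagreement).** Consider system (1).

1. If the pivotal graph has a globally reachable node, there are $c,\theta,A>0$, depending only on $W$, such that for all $\sigma>0$, all $x_0$ and all $t,r\ge0$,
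$$\mathbb P\Big(R(X(t))\ge\big(R(x_0)-c\sigma t\big)^++\sigma r\Big)\le Ae^{-\theta r}.\tag{8}$$
2. Otherwise, $\mathbb P\big(R(X(t))\le\sigma r\big)\le r\sqrt{n/t}$ for all $x_0$ and all $\sigma,t,r>0$.

*Proof:* (1) Write $\Phi=\Phi^F$, and let $j$ be globally reachable. Every closed set contains $j$, so $V\setminus\{j\}$ is exposed. Since $F$ is odd, $\mathbb E\Phi_T(0)=0$. Hence $-\mathbb E\min\Phi_T(0)\le\kappa\sqrt T$ for integers $T$.

By Proposition 3, choose an integer $T$ with $a_{V\setminus\{j\}}(T)+\kappa\sqrt T<0$. Since $H^V=F$, Lemma 2 gives $K>0$ for which
$$\Delta=\max\Phi_T(-Ke_j)-\min\Phi_T(0)$$
has negative mean. Also $\Delta\le2N_T$.

Suppose $R(x)\ge2K$. After replacing $(x,B)$ by $(-x,-B)$ if necessary, we have $(\min x)\mathbf 1\le x\le(\max x)\mathbf 1-Ke_j$. Comparison gives $R(\Phi_T(x))-R(x)\le\Delta$. Comparison with constant vectors also gives $R(\Phi_t(x))\le R(x)+2N_t$ for every $x$. Lemma 4 now yields (8).

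(2) Take disjoint closed sets $S,S'$, and let $\beta$ be the mean of the coordinates of $B_S$. Since $F_S$ is topical and depends only on $x_S$, the process $X_S-\beta\mathbf 1$ is a function of $B_S-\beta\mathbf 1$. The process $X_{S'}$ is a function of $B_{S'}$. This pair of processes is independent of $\beta$.

So, for $i\in S$ and $i'\in S'$, the difference $X_i(t)-X_{i'}(t)$ has an independent Gaussian summand of variance $t/|S|$. Its density is at most $\sqrt{n/(2\pi t)}$, which gives the bound. ∎

Cohesive sets do not enter this criterion. They determine instead how rare large disagreements are.

**Theorem 6 (Stationary disagreement).** Suppose the pivotal graph has a globally reachable node. As $t\to\infty$, $R(X(t))/\sigma$ converges in law to a variable $R_\infty$ whose law depends only on $W$. There are $A,\theta>0$ such that, for all $r\ge0$:

1. if $V$ is the only maximal cohesive set, then $\mathbb P(R_\infty>r)\le Ae^{-\theta r^2}$;
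2. otherwise, $A^{-1}e^{-r/\theta}\le\mathbb P(R_\infty>r)\le Ae^{-\theta r}$.

*Proof:* The projection of $X$ onto $\mathbf 1^\perp$ is a diffusion with Lipschitz drift and nondegenerate additive noise, so it is strong Feller and irreducible. Its laws are tight by (8), so it has an invariant law. By the Doob–Khasminskii theorem [16, Chapter 4], such a process has only one invariant law and converges to it from every initial state. The upper bound in statement 2 follows from (8).

(1) Here $R(\phi(t,x))$ decreases to zero for every $x$. Apply Dini's theorem on $\{\min x=0,\ \max x=1\}$ and rescale. This gives an integer $T$ with $R(\phi(T,x))\le R(x)/2$ for all $x$. By Lemma 1(2),
$$R(\Phi_T(x))\le R(x)/2+2N_T .$$
Thus $R_\infty$ is stochastically dominated by $\sum_{k\ge0}2^{1-k}N_T^{(k)}$, where the $N_T^{(k)}$ are independent copies of $N_T$. This sum is sub-Gaussian.

(2) Let $M\ne V$ be maximal cohesive. Both $M$ and its complement are cohesive, so every multiple of $\mathbf 1_M$ is an equilibrium. For $b(t)=t\mathbf 1_M$ we therefore have $\Phi_t(0,b)=t\mathbf 1_M$.

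Let $p=\mathbb P(e^2\omega_0(B-b)\le1/4)>0$. By Lemma 1(2), with probability at least $p^k$ we have $\|\Phi_k(0)-k\mathbf 1_M\|\le k/4$. On this event, $R(\Phi_k(x))\ge k/2-R(x)$ for all $x$. Draw $x$ from the invariant law, independently of $B$, and let $r_0$ be a median of $R_\infty$. Then $\mathbb P(R_\infty\ge k/2-r_0)\ge p^k/2$ for all $k$. ∎

If $V$ is the only maximal cohesive set, a globally reachable node exists automatically, since two disjoint closed sets could hold different opinions forever without noise. Theorems 5 and 6 therefore divide all networks into three regimes.

The next theorem describes the motion itself. Its proof is in Appendix C.

**Theorem 7 (Slow dynamics).** Fix any $W$ and $x_0$, and let $x^*=\lim_{t\to\infty}\phi(t,x_0)$. There is a deterministic continuous path $z:[0,\infty)\to X_{\rm eq}$ with $z(0)=x^*$ such that, as $\sigma\to0$,
$$X(s/\sigma)\to z(s)$$
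in probability, uniformly for $s$ in compact subsets of $(0,\infty)$. Moreover:

1. The path has finitely many affine pieces, and the last is constant. Its right derivative depends only on $W$ and on the ranking of the entries of $z(s)$, including ties.
2. The right derivative of $\max z(s)$ is negative if and only if the top cluster of $z(s)$ contains no closed set.
3. Suppose the pivotal graph has a globally reachable node. Then $z$ reaches consensus, and stops, at a time $s^*\in[R(x^*)/(2\nu),\,R(x^*)/c]$, with $c$ as in (8). If $\varepsilon_\sigma\to0$ and $\varepsilon_\sigma/\sigma\to\infty$, then
$$\sigma\inf\{t:R(X(t))\le\varepsilon_\sigma\}\to s^*\quad\text{in probability.}$$

## 4 Further Discussion and Examples

### 4.1 Explicit Speeds

**Proposition 8 (Speed of a faction).** Let $Q$ be a cluster of $z(s)$ whose members share the same function $F_i$. For $y\in\mathbb R^Q$, let $h(y)$ be the value of this function with the higher clusters placed at $+\infty$ and the lower ones at $-\infty$. Then every member of $Q$ has right velocity $\mathbb Eh(\xi)/\sqrt2$, where $\xi$ is a standard normal vector.

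*Proof:* By Appendix C, the velocity is $\lim_{t\to\infty}\mathbb EY(t)/t$, where $dY=(h(Y)\mathbf 1-Y)dt+dB_Q$ and $Y(0)=0$. Let $dZ=-Z\,dt+dB_Q$ with $Z(0)=0$. Since $h$ commutes with adding constants,
$$Y(t)=Z(t)+\mathbf 1\int_0^th(Z(r))\,dr.$$
Finally, $Z(t)$ has the law of $\sqrt{(1-e^{-2t})/2}\,\xi$, and $h$ is positively homogeneous. ∎

**Example 1.** Take two triples. Each individual gives weight $1/5$ to each member of its own triple, itself included, and $2/15$ to each member of the other. The state with opinions $D>0$ and $0$ on the two triples is a stable equilibrium without noise.

For the upper triple, $h$ is the minimum of three entries, so $\mathbb Eh(\xi)=-3/(2\sqrt\pi)$. The lower triple is symmetric. For small $\sigma$, the factions thus meet near $D/2$ at a time asymptotic to $\sqrt{2\pi}\,D/(3\sigma)$.

**Example 2.** Let $n=2m+1$. A leader with self-weight $1$ lies above a unanimous group of $2m$ followers, who give weight $1/n$ to everyone. Write $\xi_{(1)}\le\dots\le\xi_{(2m)}$ for the ordered entries of $\xi$. By symmetry and Laplace's method, the group moves at speed
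$$\frac{\mathbb E[\xi_{(m+1)}-\xi_{(m)}]}{2\sqrt2}
=\frac{1}{2\sqrt2}\binom{2m}{m}\int_{\mathbb R}\big(\mathbb P(\xi_1\le x)\,\mathbb P(\xi_1>x)\big)^mdx\sim\frac{\sqrt\pi}{2n}.$$

Now perturb the followers' common weights slightly, so that exactly one partition of the followers into two halves is balanced, and make the leader's weight positive but sufficiently small. The effect of moving the leader from $-\infty$ to $+\infty$ is $h(\xi)+h(-\xi)$. It equals $\xi_{(m+1)}-\xi_{(m)}$ when the top $m$ followers form one of those two halves, and it vanishes otherwise. The ranking is independent of the ordered values, so the speed is multiplied by $2/\binom{2m}{m}$. Hence the best constant $c$ in (8) can be exponentially small in $n$.

### 4.2 Pinning Control

Add noise to the pinned system, in the form analyzed in the appendix of [1]:
$$dX_i=\big(\gamma_iu+(1-\gamma_i)F_i(X)-X_i\big)dt+\sigma\,dB_i.\tag{9}$$
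For $\sigma=0$, all solutions converge to $u\mathbf 1$ if and only if every cohesive set contains a pinned individual [1]. With noise, only the closed sets matter.

**Theorem 9 (Pinning controllability).** Consider system (9) with $\sigma>0$.

1. If every closed set contains a pinned individual, there are $c,\theta,A>0$, depending only on $W$ and $\gamma$, such that for all $x_0$ and all $t,r\ge0$,
$$\mathbb P\Big(\|X(t)-u\mathbf 1\|\ge\big(\|x_0-u\mathbf 1\|-c\sigma t\big)^++\sigma r\Big)\le Ae^{-\theta r}.$$
2. Otherwise, $\mathbb P\big(\|X(t)-u\mathbf 1\|\le\sigma r\big)\le r\sqrt{n/t}$ for all $x_0$ and all $t,r>0$.

The proof is in Appendix D. The time scale $1/\sigma$ is sharp whenever some cohesive set $C$ has no pinned member. Indeed, from $x_0=a\mathbf 1$ the noise-free solution stays equal to $a$ on $C$. Lemma 1(2) then gives $\mathbb E|X_i(t)-a|\le\nu\sigma\lceil t\rceil$ for $i\in C$.

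The simulations in [1] indicate that dense random networks are hard to manipulate. On such networks the two criteria differ greatly.

**Corollary 10.** Fix $p\in(0,1]$ and $\varepsilon\in(0,1/2)$. Include each directed link $(i,j)$, $i\ne j$, independently with probability $p$. Give the links independent uniform weights in $[0,1]$, and normalize the rows. With probability tending to one as $n\to\infty$, noise-free control requires more than $(1/2-\varepsilon)n$ pinned individuals, while pinning any single individual satisfies the condition of Theorem 9(1).

The proof is in Appendix E.

## 5 Conclusions

Under independent Brownian noise of any positive intensity, long-run agreement and pinning controllability of the CTWM dynamics are decided by reachability in the pivotal graph. When the relevant reachability condition holds, cohesive sets can delay the outcome only for a time of order $1/\sigma$.

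Our general argument gives no explicit lower bound on the drift speed. Example 2 shows that the speed can be of order $1/n$ or exponentially small. Its worst-case order, and its order on the networks of Corollary 10, remain open.

## Appendix A. Proof of Lemma 1

(1) With $\delta=y-z$ we have $\dot\delta+\delta=g-h$. Hence
$$e^t\|\delta(t)^+\|\le\|\delta(0)^+\|+\int_0^te^s\|\delta(s)^+\|\,ds.$$
Gronwall's inequality gives $\|\delta(t)^+\|\le\|\delta(0)^+\|$, and the same holds from any starting time. The stated consequences follow from
$$H(y)\le H\big(z+(y-z)^+\big)\le H(z)+\|(y-z)^+\|\mathbf 1.$$

(2) Replace the increments of $b$ by those of $b'$, one unit interval at a time. The drift is $2$-Lipschitz, so the replacement on $[k,k+1]$ changes the solution on that interval by at most $e^2\omega_k(b-b')$. By (1), this difference does not grow afterwards.

(3) Each coordinate is a function of $\lceil t\rceil$ independent blocks of increments. The Efron–Stein inequality bounds its variance by half the sum of the mean squared changes caused by resampling one block. By (2), this is at most $2\sigma^2\lceil t\rceil\,\mathbb EN_1^2$. Summing over coordinates gives the claim with $\kappa=(2n\,\mathbb EN_1^2)^{1/2}$. ∎

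## Appendix B. Proof of Lemma 2

Let $D=C\setminus\{j\}$, and set
$$Y(t)=\Phi_t^{H^C}(-Ke_j),\qquad Y^0(t)=\Phi_t^{H^C}(0),\qquad Z(t)=\Phi_t^{H^D}(0).$$
Since $Y\le Y^0$, we have $H^C_j(Y)\le H_j^C(Y^0)$. Therefore $Y_j(t)\le Y^0_j(t)-Ke^{-t}$.

Fix a noise path. Neither $Y^0$ nor $Z$ depends on $K$, so for large $K$ we have $Y_j\le\min Z-1$ on $[0,T]$. Then
$$Y^\downarrow\le Z^\downarrow+\|(Y_D-Z)^+\|\mathbf 1 ,$$
as one checks separately on $D$, at $j$, and outside $C$. Applying $F_D$ and Lemma 1(1) gives $Y_D\le Z$. Hence $\max Y(T)\le\max Z(T)$ for large $K$.

The variable $\max Y(T)$ is non-increasing in $K$ and integrable at $K=0$. Monotone convergence completes the proof. ∎

## Appendix C. Proof of Theorem 7

Call $H$ a *lattice map* if $H_i(y)=\max_{U\in\mathcal U_i}\min y_U$ for nonempty families $\mathcal U_i$ of nonempty sets. For a fixed point $z$ of $H$, let $g(z)$ be the smallest gap between distinct entries, with $g(z)=\infty$ at consensus. Define
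$$H_i^z(y)=\max_{U\in\mathcal U_i:\ \min z_U=z_i}\ \ \min_{j\in U:\ z_j=z_i}y_j .$$
The map $H^z$ depends only on the ranking of $z$. It is a product of lattice maps, one on each cluster. Moreover,
$$H(z+y)=z+H^z(y)\qquad\text{if }\|y\|<g(z)/2.\tag{10}$$
Write $v(H)=\lim_{t\to\infty}\mathbb E\Phi^H_t(0)/t$ when this limit exists.

*Step 1: subsequential limits.* Let $\Psi^\sigma_s(x)=\mathbb E\Phi^H_{s/\sigma}(x,\sigma B)$. These maps are topical. By Lemma 1(3) and the Markov property, as $\sigma\to0$,
$$\mathbb E\|\Phi^H_{s/\sigma}(x,\sigma B)-\Psi_s^\sigma(x)\|\to0,\qquad
\|\Psi^\sigma_{s+h}(x)-\Psi^\sigma_h(\Psi^\sigma_s(x))\|\to0,\tag{11}$$
uniformly for bounded $s$. For a fixed point $z$, Lemma 1(2) gives
$$\|\Psi^\sigma_{s+h}(z)-\Psi_s^\sigma(z)\|\le\mathbb E\|\Phi^H_{h/\sigma}(z,\sigma B)-z\|\le\nu(h+\sigma).$$
So every sequence $\sigma\to0$ has a subsequence along which $s\mapsto\Psi^\sigma_s(z)$ converges locally uniformly to a $\nu$-Lipschitz *limit path* $\zeta$.

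Take expectations in (3) at time $s/\sigma$, multiply by $\sigma$, and use (11). This gives $\int_0^s(H(\zeta)-\zeta)=0$ for all $s$. Thus $\zeta$ consists of fixed points.

*Step 2: the local rule.* Suppose $v(H^z)$ exists, and let $0<h<g(z)/(2\nu)$. By the law of large numbers, the event $\sigma N_{h/\sigma}<g(z)/2$ has probability tending to one. On this event, (10) gives
$$\Phi^H_{h/\sigma}(z,\sigma B)=z+\sigma\Phi^{H^z}_{h/\sigma}(0).$$
Off this event the two sides differ by at most $2\sigma N_{h/\sigma}$, which is bounded in $L^2$. Hence $\Psi_h^\sigma(z)\to z+h\,v(H^z)$ as $\sigma\to0$.

By (11), whenever $v(H^{\zeta(s)})$ exists, a limit path satisfies
$$\zeta(s+h)=\lim_{\sigma\to0}\Psi^\sigma_h(\zeta(s))=\zeta(s)+h\,v(H^{\zeta(s)})\quad\text{for all small }h\ge0.\tag{12}$$

*Step 3: $v(H)$ always exists.* We use induction on the dimension. By sub- and superadditivity, $\mathbb E\max\Phi_t^H(0)/t$ and $\mathbb E\min\Phi^H_t(0)/t$ converge, say to $\overline\lambda$ and $\underline\lambda$. By (11), every limit path from $0$ has
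$$\max\zeta(s)=\overline\lambda s,\qquad\min\zeta(s)=\underline\lambda s.$$
If $\overline\lambda=\underline\lambda$, as in dimension one, the limit path is unique.

Otherwise, $\zeta(s)$ has at least two clusters for each $s>0$. Then $H^{\zeta(s)}$ is a product of lattice maps of smaller dimension, so (12) holds for all $s>0$. The maps $\Psi_h^\sigma$ are non-expanding. Therefore the distance between two limit paths, which is continuous, is non-increasing on $(0,\infty)$. It tends to zero as $s\downarrow0$, so the paths coincide.

In both cases $\Psi_1^\sigma(0)=\sigma\mathbb E\Phi^H_{1/\sigma}(0)$ converges, and $v(H)$ exists.

Rule (12) now holds everywhere, and it determines a continuous path from its starting point. Thus $\Psi_s^H(z):=\lim_{\sigma\to0}\Psi_s^\sigma(z)$ exists for every fixed point $z$. The map $\Psi_s^H$ preserves order and commutes with adding constants.

*Step 4: convergence of $X$.* Set $z(s)=\Psi^F_s(x^*)$. For the solution started at $x^*$, convergence at each $s$ follows from (11). Since $z(s)$ is an equilibrium,
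$$\sup_{s\le r\le s+h}\|X(r/\sigma)-z(s)\|\le\|X(s/\sigma)-z(s)\|+\sigma N'_{h/\sigma},$$
where $N'$ is a copy of $N$. A fine grid of times gives uniform convergence on bounded intervals.

After any fixed time $t_0$, the solutions started at $x_0$ and at $x^*$ differ by at most
$$\|\phi(t_0,x_0)-x^*\|+2\sigma N_{t_0}.\tag{13}$$
Letting $\sigma\to0$ and then $t_0\to\infty$ proves the convergence claim.

Since $F$ is odd, $v(F)=0$. Consensus states therefore do not move, and $z$ is bounded by comparison with them.

*Step 5: statement 1.* By (12), the right velocity depends only on the ranking, so it takes finitely many values. We first prove the following.

(∗) *If $z$ is affine just before $s$, then in each cluster $Q$ of $z(s)$ the largest right velocity is at most the largest left velocity.*

Let $J$ be the factor of $F^{z(s)}$ on $Q$. By (10), $F_Q(x)=J(x_Q)$ near $z(s)$. So, near time $s$, the path $z_Q$ obeys rule (12) for $J$. If $\lambda$ is the largest left velocity in $Q$, then $z_Q(s)\le z_Q(s-h)+\lambda h\mathbf 1$ for small $h$. Applying $\Psi^J_h$ gives $z_Q(s+h)\le z_Q(s)+\lambda h\mathbf 1$, which proves (∗).

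Now let $[s_1,s_2)$, with $s_2\le\infty$, be an interval in which corners do not accumulate before $s_2$. Let $I\ne\emptyset$ be a union of clusters at every time in it. Let $\lambda$ be the largest velocity taken in $I$ at times arbitrarily close to $s_2$, and increase $s_1$ so that no larger velocity occurs in $I$. Consider the finite sets
$$\{z_i(s)-\lambda s:\ i\in I,\ \dot z_i(s+)=\lambda\}.$$
They are constant between corners, and by (∗) they gain no elements at corners. They are nonempty at times arbitrarily close to $s_2$, so they have a common element $a$. Thus the line $a+\lambda s$ is occupied by some member of $I$ at every time in $[s_1,s_2)$.

Suppose corners first accumulate at a finite time $s_2$. By (12), they do so from the left. Apply the preceding argument to a cluster $I$ of $z(s_2)$. The line and all members of $I$ converge to the same point as $s\uparrow s_2$. No member has velocity above $\lambda$, so a member on the line must stay on it. The set of members on the line is therefore eventually constant and nonempty.

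Remove this set from $I$. What remains is still a union of clusters, so we can repeat the argument. It follows that every coordinate is affine just before $s_2$, a contradiction.

Finally, take $s_2=\infty$ and $I=V$. Since $z$ is bounded, the occupied line has slope $\lambda=0$. The same holds for $-z$, which is the limit path from $-x^*$. Hence $z$ is eventually constant.

*Step 6: statement 2.* The top cluster $C$ of an equilibrium wins at each of its members. By (2), the factor of $F^{z(s)}$ on $C$ is therefore $H^C$, with $\gamma=0$. If $C$ contains no closed set, its largest velocity is $\lambda_C<0$ by Proposition 3. If $C$ contains a closed set $S$, the members of $S$ evolve under the odd map $F_S$ and have velocity zero.

*Step 7: statement 3.* Applying (8) from $x^*$ gives $R(z(s))\le(R(x^*)-cs)^+$. This and the Lipschitz bound give the two bounds on $s^*$.

Fix $\delta>0$. At time $(s^*+\delta)/\sigma$, the disagreement tends to zero in probability. Restarting (8) there shows that it is at most $\varepsilon_\sigma$ at time $(s^*+2\delta)/\sigma$, with probability tending to one.

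Conversely, suppose $\delta<s^*$. Then $R(z)$ is bounded away from zero on $[0,s^*-\delta]$. By Step 4 and (13) with $t_0$ large, so is $R(X)$ on $[t_0,(s^*-\delta)/\sigma]$, with probability tending to one. On $[0,t_0]$ we have
$$R(X(t))\ge R(\phi(t,x_0))-2\sigma N_{t_0}\ge R(x^*)-2\sigma N_{t_0}.$$
This proves the convergence of the hitting time. ∎

## Appendix D. Proof of Theorem 9

Translate and rescale so that $u=0$ and $\sigma=1$. The map $G$ with $G_i=(1-\gamma_i)F_i$ is admissible and odd.

(1) Put $L(x)=\|x^+\|$. Since $G(0)=0$, Lemma 1 gives $L(\Phi^G_t(x))\le L(x)+N_t$.

The set $V$ is exposed and $H^V=F-\gamma$. By Proposition 3, choose $T$ with $a_V(T)<0$, and let $Z(t)=\Phi_t^{H^V}(0)$. For $K\ge0$ define
$$\Delta_K=L(\Phi^G_T(K\mathbf 1))-K\le N_T.$$
By non-expansiveness, $\Delta_K$ is non-increasing in $K$.

For a fixed noise path and large $K$, we have $K\mathbf 1+Z\ge\mathbf 1$ on $[0,T]$. On this interval $G(K\mathbf 1+Z)\le H^V(K\mathbf 1+Z)$, so Lemma 1(1) gives $\Phi_T^G(K\mathbf 1)\le K\mathbf 1+Z(T)$. Hence $\Delta_K\le\max Z(T)$ for large $K$. By monotone convergence, $\mathbb E\Delta_K<0$ for some $K>0$.

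If $L(x)\ge K$, then $L(\Phi^G_T(x))-L(x)\le\Delta_{L(x)}\le\Delta_K$. Lemma 4 therefore applies to $L$, and by symmetry to $\|(-x)^+\|$. A union bound gives the claim.

(2) Let $S$ be a closed set with no pinned member. As in the proof of Theorem 5(2), each $X_i(t)$ with $i\in S$ has an independent Gaussian summand of variance $t/|S|$. The same density bound applies. ∎

## Appendix E. Proof of Corollary 10

Let $a_{ij}$ be the weights before normalization, with $a_{ij}=0$ for absent links. Call a link *heavy* if $a_{ij}\ge1/2$, and *light* otherwise. With probability tending to one, the heavy links form a strongly connected graph, and the light weights in every row sum to at least $1$.

On this event every heavy link $(i,j)$ is pivotal. To see this, let $2h$ be the sum of row $i$, and build $U\subseteq V\setminus\{j\}$ as follows. First add heavy neighbors until they run out or the next would bring the weight to at least $h$. Then do the same with light neighbors.

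If a light neighbor is refused, the weight of $U$ lies in $(h-1/2,h)$. If none is refused, then no heavy neighbor was refused either, because the light weights sum to at least $1$. In that case $U$ contains every neighbor except $j$. In both cases $U$ has weight below $h$, and $U\cup\{j\}$ has weight above $h$. Thus the pivotal graph is strongly connected, and $V$ is the only closed set.

For the noise-free bound, suppose that $P$ meets every cohesive set and $|P|\le(1/2-\varepsilon)n$. No subset of $V\setminus P$ is cohesive. We can therefore list $V\setminus P$ so that each individual gives more than half its weight to $P$ and its predecessors. Let $I$ consist of the first $\lfloor\varepsilon n/2\rfloor$ individuals, and let $S=P\cup I$. Then $|S|\le(1-\varepsilon)n/2$, and $w_i(S)>1/2$ for all $i\in I$.

For a fixed pair $(S,I)$ of these sizes, Hoeffding's inequality and the independence of the rows bound the probability of this event by $e^{-c'n^2}$ for large $n$, where $c'>0$ depends only on $p$ and $\varepsilon$. There are at most $4^n$ pairs, so a union bound finishes the proof. ∎
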